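\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\GE}{\mathrm{GE}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\bit}{bit}

\title[Minimax Error of Outperformance Inverse Optimization]{Minimax Generalization Error of Outperformance Inverse Optimization: Nearly Linear Dependence on the Dimension for Integer Programs}
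\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Outperformance inverse optimization learns the weights of a linear objective whose optimal solutions dominate an agent's actions in every component. For $N$ observations in dimension $d$, the known generalization bound depends on the number of vertices of the feasible regions, and it contains a term $d^2/N$ for 0-1 programs. It was left open whether this term, and the logarithmic factor in $N$, can be removed. We settle both questions. We show that the number of vertices can be replaced by a lattice parameter that is never larger and can be exponentially smaller. As a result, every consistent weight has error $O(d\log N/N)$ on 0-1 programs. We then construct a randomized state-dependent weight whose error has no logarithmic factor in $N$; on 0-1 programs it is $O(d\log d/N)$. Finally, we prove lower bounds for all learners, which determine the minimax error up to absolute constants, both for single weights and for state-dependent weights. In particular, no estimator of a single weight avoids the logarithmic factor, even with four feasible points per state.
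\end{abstract}

\maketitle

\section{Introduction}

When decisions are modeled by mathematical optimization, the objective function often has to be inferred from decisions that were actually made. This is the task of inverse optimization \citep{ahuja}. If those decisions are suboptimal, it may be preferable to improve on them. Outperformance inverse optimization, introduced by \citet{kitaoka}, asks for a weight under which the optimal solution is at least as good as the observed action in every component.

The statistical guarantee for this problem is Theorem~6.3 of \citet{kitaoka}. Suppose that the forward-problem oracle has at most $\kappa$ possible outputs at each state. Then, with probability at least $1-\beta$, every weight in dimension $d$ that succeeds on $N\ge d$ observations fails on a new one with probability at most
\begin{equation}\label{eq:old}
\frac2N\left(d\log_2\frac{2\e N\kappa^2}{d}+\log_2\frac2\beta\right).
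\end{equation}
For integer programs $\kappa$ can be exponential in $d$, and \eqref{eq:old} is then vacuous until $N$ is of order $d^2$. The accompanying lower bound is of order $(d+\ln(1/\beta))/N$ and concerns one unfavorably chosen weight. \citet{kitaoka} asked whether the dependence on $\kappa$, with the resulting term $d^2/N$, is essential, and whether a suitable estimator removes the logarithmic factors.

This paper answers these questions through three contributions (Section~\ref{sec:gen}).

\textbf{A smaller bound for all consistent weights}\ \ We prove \eqref{eq:old} with $\kappa$ replaced by a lattice parameter $\Lambda$, which can always be taken to be at most $\kappa$ (Theorem~\ref{thm:upper}). For 0-1 programs one can take $\Lambda\le7d$, so the term $2d^2$ becomes $2d\log_2(7d)$. The result also covers mixed-integer linear programs (MILPs) with bounded subdeterminants.

\textbf{Removal of the logarithmic factor}\ \ We give a method that chooses, at each new state, among weights trained on subsamples (Section~\ref{sec:method}). Its error is $O((d\ln\Lambda+\ln(2/\beta))/N)$ (Theorem~\ref{thm:policy}).

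\textbf{Minimax error}\ \ We prove that both bounds are optimal up to absolute constants, the first among all estimators of a single weight and the second among all learners. We also determine both minimax errors for integer programs in a box, including 0-1 programs (Theorem~\ref{thm:minimax}).

\section{Related work}

\paragraph{Generalization in inverse optimization}
When the action is the unique optimal solution under a true weight, each observation imposes a convex constraint. Using this, \citet{fatemi} obtain the optimal error $O((d+\ln(1/\beta))/N)$ with a single weight. In outperformance inverse optimization, the weights that succeed on an observation form a union of cones, so that argument is unavailable. To our knowledge, \eqref{eq:old} is the best earlier bound for this problem. Our problem is also related to learning with several correct answers. For that setting, \citet{multiple} characterize learnability and give bounds that contain a logarithmic factor in the accuracy and depend on the number of correct answers. Here that number may be exponential in $d$.

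\paragraph{Counting optimal solutions}
\citet{pachter} and \citet{elizalde} count the maps defined by parametric linear maximization through the vertices of Minkowski sums of lattice polytopes. Over all inputs, the logarithm of this count is quadratic in the dimension. \citet{daniely} use a minimum-norm point to compress a linear multiclass predictor to $d$ examples. Our counting lemma combines these two ideas, so that only $d$ lattice sets have to be added at a time.

\paragraph{Aggregation of consistent predictors}
In binary classification, majority votes remove the logarithmic factor in $N$ \citep{hanneke,larsen,rawal}. \citet{shaeiri} vote over subsamples that keep each observation with probability $1/2$, and we use the same subsamples. Our moment estimate adapts the recursion of \citet{rawal} to them. We also use the idea of conditioning on a few variables until little entropy can be gained from one more, known as pinning or correlation rounding \citep{montanari,raghavendra}.

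\paragraph{Lower bounds}
The probabilistic parts of our lower bounds follow the shattering argument of \citet{ehrenfeucht} and the coupon-collector argument of \citet{bousquet} for hollow stars. Our task is to realize these structures by componentwise dominance in integer programs. For this we store many bits in each weight, as in lower bounds for neural networks \citep{maass}, and use the polynomial designs of \citet{nisan}.

\paragraph{Position of this paper}
Two successful weights may return different solutions, so a vote among exponentially many feasible solutions need not have a majority. We show that lattice structure limits the joint behavior of the optimal solutions across states. This both improves the uniform bound and allows the trained weights to be split into groups that tend to agree.

\section{Problem setting}

We follow \citet{kitaoka}. A \emph{model} consists of a state set $\cS$ and, for each $s\in\cS$, a feasible region $\cX(s)\subset\R^d$ that is a nonempty finite union of bounded polyhedra. The weight space is a nonempty set $\Theta\subseteq\R^d_{\ge0}$, for example the probability simplex $\Delta^{d-1}$. The forward problem is to maximize $\ip{\theta}{y}$ over $y\in\cX(s)$. For $\theta\in\R^d$, put
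\[
h_\theta(s):=\begin{cases}v&\text{if $v$ is the only optimal solution},\\ \bot&\text{if there are several optimal solutions}.\end{cases}
\]
Let $\cV(s)\subseteq\cX(s)$ be the finite set of vertices of the convex hull of $\cX(s)$. The optimal face of this hull is the convex hull of the optimal vertices. Hence $h_\theta(s)$ is unchanged if we maximize over $\cV(s)$.

The learner receives i.i.d.\ observations $z^i=(s^i,x^i)$, $i=1,\dots,N$, from an unknown distribution $\cP$ of pairs $(s,x)$ with $x\in\cX(s)$. We call $x$ the agent's action, and say that $v$ \emph{dominates} $x$ if $v\ge x$ componentwise. We write $[n]:=\{1,\dots,n\}$. As in \citet{kitaoka}, the maps and events that occur are assumed to be measurable.

\section{Performance metrics}

\begin{definition}
The \emph{error set} $E_\theta$ consists of the pairs $(s,x)$ such that $h_\theta(s)=\bot$ or $h_\theta(s)$ does not dominate $x$. The \emph{generalization error} is $\GE(\theta):=\cP(E_\theta)$. A weight is \emph{consistent} with a list of observations if none of them lies in $E_\theta$. The distribution $\cP$ is \emph{realizable} if $\GE(\theta^*)=0$ for some $\theta^*\in\Theta$.
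\end{definition}

These notions are those of \citet{kitaoka}. We also allow the weight to depend on the state.

\begin{definition}
A \emph{policy} $\nu$ assigns to each state $s$ a distribution $\nu_s$ on $\Theta$. Its generalization error is
\[
\GE(\nu):=\E_{(s,x)\sim\cP}\ \nu_s\bigl(\{\theta\mid (s,x)\in E_\theta\}\bigr).
\]
\end{definition}

A policy sees the new state, but not the action that it has to dominate. A single weight is a special case of a policy.

\begin{definition}
Fix $N$, $\beta$, and a family of models. The \emph{minimax error} is the infimum of the numbers $\varepsilon$ with the following property: for each model in the family, some learner satisfies $\Prb(\GE>\varepsilon)\le\beta$ for every realizable $\cP$. The learner knows the model and may be randomized. We distinguish learners that output a single weight from learners that output a policy.
\end{definition}

\section{Proposed method}\label{sec:method}

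A \emph{selector} is a deterministic map $\mathsf A$ from finite lists of observations to $\Theta$ that returns a consistent weight whenever one exists. Algorithm~\ref{alg} turns any selector into a policy. It trains weights on the subsets of the first half of the data, and uses the states of the second half to sort these weights into blocks. At a new state, it looks for two weights in one block that give the same result.

Let $T$ be a uniformly random subset of $[n]$. For a partition $\Pi$ of the family $2^{[n]}$ of all subsets, $\Pi(T)$ denotes the block containing $T$. The symbol $H$ denotes Shannon entropy with respect to $T$, in natural logarithms.

\begin{algorithm}[ht]
\caption{Agreement within blocks}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Observations $z^1,\dots,z^N$, selector $\mathsf A$
\STATE $n\gets\lfloor N/2\rfloor$, and $\theta_T\gets\mathsf A((z^i)_{i\in T})$ for every $T\subseteq[n]$
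\STATE $\Pi\gets$ the partition of $2^{[n]}$ with one block
\FOR{$i=n+1,\dots,2n$}
\IF{$H\bigl(h_{\theta_T}(s^i)\mid\Pi(T)\bigr)>1$}
\STATE Split every block of $\Pi$ according to the value of $h_{\theta_T}(s^i)$
\ENDIF
\ENDFOR
\RETURN the following policy $\hat\nu$. At a state $s$, draw $T$ uniformly from $2^{[n]}$ and then $T'$ uniformly from $\Pi(T)$. Repeat both draws until $h_{\theta_T}(s)=h_{\theta_{T'}}(s)$, and use the weight $\theta_T$.
\end{algorithmic}
\end{algorithm}

The repetition ends almost surely (a.s.), because $T=T'$ has positive probability. The method needs no knowledge of $\beta$ or of the parameter $\Lambda$ below. It calls the selector $2^n$ times, and our guarantee for it is statistical only.

\section{Generalization error analysis}\label{sec:gen}

This section states the upper and lower bounds. All three theorems are proved in Appendix~\ref{app}. Let $B_D:=\{y\in\Z^d\mid\|y\|_1\le D\}$.

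\begin{assumption}\label{ass}
Let $K\ge1$ and $D\ge0$ be integers with $\Lambda:=K(6D+1)\ge2$. For almost every state $s$, there are $a_1,\dots,a_K\in\R^d$ and $\lambda_1,\dots,\lambda_K>0$, which may depend on $s$, such that
\[
\cV(s)\subseteq\bigcup_{j=1}^K\,(a_j+\lambda_jB_D).
\]
\end{assumption}

Every vertex is the unique maximizer of some linear function, and is therefore a possible output of the oracle. Thus, under the hypothesis of \eqref{eq:old}, Assumption~\ref{ass} holds with $K=\kappa$, $D=0$, and $\Lambda=\kappa$. The next theorem therefore contains \eqref{eq:old}, with the same constants.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, let $N\ge d$ and $\beta\in(0,1)$. With probability at least $1-\beta$, every $\hat\theta\in\Theta$ that is consistent with the observations satisfies
\[
\GE(\hat\theta)\le\frac2N\left(d\log_2\frac{2\e N\Lambda^2}{d}+\log_2\frac2\beta\right).
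\]
\end{theorem}

\begin{example}[Integer programming]\label{ex:ip}
Let $\cX(s)\subseteq\prod_{i=1}^d\{0,\dots,M_i\}$ with positive integers $M_i$. Taking $K=1$ and $D=\sum_iM_i$ gives
\[
\GE(\hat\theta)\le\frac2N\left(d\log_2\frac{2\e N}{d}+2d\log_2\Bigl(7\sum_{i=1}^dM_i\Bigr)+\log_2\frac2\beta\right).
\]
In Example~6.4 of \citet{kitaoka}, the middle term is $2d\sum_i\log_2(M_i+1)$.
\end{example}

\begin{example}[Mixed-integer programming]
Consider a bounded system $A(s)\binom{x}{w}\le b(s)$ with integer data, in which some of the variables must be integers. Let $\cX(s)$ be the projection of its solution set to $x\in\R^d$. Suppose that $\|x\|_1\le R$ on $\cX(s)$, and that all minors formed from the columns of the continuous variables are at most $\Delta_0$ in absolute value, where $R$ and $\Delta_0$ are positive integers.

Each point of $\cV(s)$ is the projection of a vertex of a polytope obtained by fixing the integer variables. By Cramer's rule it lies in $q^{-1}B_{\Delta_0R}$ for some $q\in[\Delta_0]$. So Theorem~\ref{thm:upper} applies with $K=\Delta_0$, $D=\Delta_0R$, and $\Lambda\le7\Delta_0^2R$. There is no further dependence on the number of constraints or of auxiliary variables.
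\end{example}

The proposed method removes the logarithmic factor in $N$.

\begin{theorem}\label{thm:policy}
There is an absolute constant $C$ with the following property. Under Assumption~\ref{ass}, let $\cP$ be realizable, $N\ge2$, and $\beta\in(0,1)$. For every selector, with probability at least $1-\beta$, the output of Algorithm~\ref{alg} satisfies
\[
\GE(\hat\nu)\le C\,\frac{d\ln\Lambda+\ln(2/\beta)}{N}.
\]
\end{theorem}

The last theorem gives matching lower bounds.

\begin{theorem}\label{thm:minimax}
Let $N\ge d\ge10$, $\beta\in(0,1/8]$, and $\Theta=\Delta^{d-1}$. Let $K\ge4$, $D\ge0$, and $M\ge1$ be integers. In each of the four cases below, the minimax error lies between two positive absolute constants times
\[
\min\left\{1,\ \frac{\Gamma+\ln(1/\beta)}{N}\right\}.
\]
\begin{center}\small
\begin{tabular}{lll}
\toprule
Condition at every state&$\Gamma$ for single weights&$\Gamma$ for policies\\
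\midrule
Assumption~\ref{ass} with $(K,D)$&$d\ln(\Lambda N/d)$&$d\ln\Lambda$\\
$\cX(s)\subseteq\{0,\dots,M\}^d$&$d\min\{\ln(MN),\,d\ln(M+1)\}$&$d\ln(dM)$\\
\bottomrule
\end{tabular}
\end{center}
For $D=0$, the lower bounds of the first row hold already for models with $|\cX(s)|\le K$.
\end{theorem}

This answers the questions of \citet{kitaoka} as follows. If only $\kappa\ge4$ is specified, the term $d\ln\kappa$ is necessary for every learner. The term $d\ln(N/d)$ is necessary for every estimator of a single weight, but not for policies. Neither logarithm occurs for optimal actions \citep{fatemi}.

For 0-1 programs and fixed $\beta\le1/8$, the minimax errors, before truncation at $1$, are of order
\[
\frac{d\min\{\ln N,d\}}{N}\quad\text{for single weights},\qquad
\frac{d\ln d}{N}\quad\text{for policies}.
\]
Thus the term $d^2/N$ is needed only for single weights, and only when $N$ is exponential in $d$.

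\section{Conclusion}

We replaced the number of vertices in the generalization bound for outperformance inverse optimization by a lattice parameter, which makes the bound nearly linear in the dimension for integer programs. We removed the logarithmic factor in the number of observations by letting the weight depend on the state, and we proved matching lower bounds for both kinds of learners.

Two questions remain. One is whether the rate of Theorem~\ref{thm:policy} can be reached with polynomially many calls to a selector. The other is to find the minimax excess error without realizability.

\appendix

\section{Proofs of the generalization bounds}\label{app}

\subsection{Preliminaries}

For the upper bounds, we discard the null set of states at which Assumption~\ref{ass} fails. Let $G(m)$ be the maximum, over $s_1,\dots,s_m\in\cS$, of the number of tuples $(h_\theta(s_i))_{i=1}^m$ with $\theta\in\R^d$. The function $G$ is nondecreasing, and the sets $E_\theta$ have at most $G(m)$ distinct traces on any $m$ observations.

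We use two known inequalities. The first is the double-sample bound of \citet{blumer}; a proof in the present setting is part of the proof of Theorem~6.3 of \citet{kitaoka}.

\begin{proposition}\label{prop:double}
If $N\varepsilon\ge8$, the probability that some consistent $\theta\in\Theta$ has $\GE(\theta)>\varepsilon$ is at most $2G(2N)2^{-\varepsilon N/2}$.
\end{proposition}

The second is the hypercontractive inequality of \citet{bonami}, applied to an indicator function \citep[Chapter~9]{odonnell}.

\begin{proposition}\label{prop:hyper}
Let $\xi$ be uniform on $\{\pm1\}^m$, let $F\colon\{\pm1\}^m\to\{0,1\}$ have mean $p$, and put $\hat F(I):=\E[F(\xi)\xi^I]$, where $\xi^I:=\prod_{i\in I}\xi_i$. For $\rho\in[0,1]$,
\[
\sum_{I\subseteq[m]}\rho^{|I|}\hat F(I)^2\le p^{2/(1+\rho)}.
\]
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{lemma}\label{lem:growth}
For $m\ge d$, we have $G(m)\le\binom md\Lambda^{2d}\le(\e m\Lambda^2/d)^d$.
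\end{lemma}

\begin{proof}
Among the maximizers of $\ip\theta\cdot$ on $\cV(s)$, let $u_\theta(s)$ be the lexicographically largest and $v_\theta(s)$ the lexicographically smallest. The optimal solution is unique exactly when they coincide. So the pair $\pi_\theta(s):=(u_\theta(s),v_\theta(s))$ determines $h_\theta(s)$, and it suffices to count tuples of these pairs.

\emph{Step 1 (lattice points)}: We show that $|B_{dD}|\le(6D+1)^d$. This is clear for $D=0$. For $D\ge1$ and $t=D/(D+1)$,
\[
|B_{dD}|\le t^{-dD}\sum_{y\in\Z^d}t^{\|y\|_1}
=\Bigl(t^{-D}\,\frac{1+t}{1-t}\Bigr)^d
=\bigl((1+1/D)^D(2D+1)\bigr)^d.
\]
The base is at most $6D+1$. For $D\le3$ this is a direct computation, and for $D\ge4$ it follows from $(1+1/D)^D\le\e$.

\emph{Step 2 ($d$ states)}: Fix $s_1,\dots,s_d$. For each $i$, fix a cover as in Assumption~\ref{ass}, and for each point of $\cV(s_i)$ fix one representation $a_j+\lambda_jy$ with $y\in B_D$. Given $\theta$, let $(j_i,y_i)$ represent $u_\theta(s_i)$, and record
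\[
\Bigl(j_1,\dots,j_d,\ \sum_{i=1}^dy_i\Bigr)\in[K]^d\times B_{dD}.
\]
We claim that this record determines $(u_\theta(s_i))_{i=1}^d$.

Order $\R^d$ by the value of $\ip\theta\cdot$, breaking ties lexicographically. This total order $\succeq$ is preserved by addition and by positive scaling, and $u_\theta(s_i)$ is the largest point of $\cV(s_i)$. Let $\theta'$ have the same record, with representations $(j_i,y_i')$. The vector $y_i-y_i'$ is a positive multiple of $u_\theta(s_i)-u_{\theta'}(s_i)$, so $y_i-y_i'\succeq0$. These vectors sum to zero, and hence each is zero. This proves the claim.

By Step~1 there are at most $\Lambda^d$ tuples $(u_\theta(s_i))_i$. Reversing the tie-breaking order gives the same bound for $(v_\theta(s_i))_i$. Thus there are at most $\Lambda^{2d}$ tuples $(\pi_\theta(s_i))_{i=1}^d$.

\emph{Step 3 (reduction to $d$ states)}: For $u,v\in\cV(s)$, let $C(s,(u,v))$ be the polyhedron of all $\eta\in\R^d$ with
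\[
\ip\eta{u-y}\ge\mathbf 1\{y>_{\rm lex}u\},\qquad
\ip\eta{v-y}\ge\mathbf 1\{y<_{\rm lex}v\}\qquad(y\in\cV(s)).
\]
Every $\eta$ in this polyhedron has $\pi_\eta(s)=(u,v)$. Conversely, if $\pi_\theta(s)=(u,v)$, the polyhedron contains all sufficiently large multiples of $\theta$.

Fix $s_1,\dots,s_m$ and $\theta$, and put $C_i:=C(s_i,\pi_\theta(s_i))$. The intersection of the $C_i$ is nonempty. Let $\eta^\circ$ be its unique point of least Euclidean norm. By the optimality conditions, $\eta^\circ$ is a nonnegative combination of the normals of the inequalities that are tight at $\eta^\circ$. By Carath\'eodory's theorem for cones, at most $d$ of these normals suffice, and $\eta^\circ$ minimizes the norm subject to the corresponding inequalities alone.

Hence there is $I\subseteq[m]$ with $|I|=d$ such that $\eta^\circ$ is the point of least norm in $\bigcap_{i\in I}C_i$. The set $I$ and the tuple $(\pi_\theta(s_i))_{i\in I}$ determine $\eta^\circ$, and therefore determine $\pi_\theta(s_i)=\pi_{\eta^\circ}(s_i)$ for all $i\in[m]$. Step~2 and $\binom md\le(\e m/d)^d$ complete the proof.
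\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\varepsilon$ be the asserted bound. Since $N\ge d$ and $\Lambda\ge2$, we have $N\varepsilon\ge2\log_2(8\e)>8$. By Proposition~\ref{prop:double} and Lemma~\ref{lem:growth}, the bound fails with probability at most $2(2\e N\Lambda^2/d)^d2^{-\varepsilon N/2}=\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:policy}}

Put $L:=d\ln(\e\Lambda^2)$, so that $d\le L\le4d\ln\Lambda$. Lemma~\ref{lem:growth} and the monotonicity of $G$ give $\ln G(m)\le L+d\ln(1+m/d)$ for all $m\ge0$. The function $t\mapsto t\ln(1+m/t)$ is nondecreasing, so
\begin{equation}\label{eq:G}
\ln G(m)\le L+t\ln(1+m/t)\qquad(m\ge0,\ t\ge L).
\end{equation}
For the weights of Algorithm~\ref{alg}, let
\[
Z(T,T'):=\cP(E_{\theta_T}\cap E_{\theta_{T'}}).
\]
We first bound the moments of $Z$. Steps~3 and~4 below adapt the argument of \citet{rawal} for disjoint samples. Step~2 accounts for the observations that $T$ and $T'$ share.

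\begin{lemma}\label{lem:moment}
There is an absolute constant $C_0$ with the following property. Let $\cP$ be realizable, and let $T,T'$ be uniform subsets of $[n]$, independent of each other and of the observations. For every integer $k\ge1$,
\[
\E\bigl[(nZ(T,T'))^k\bigr]\le\bigl(C_0(L+10k)\bigr)^k,
\]
where the expectation includes the observations.
\end{lemma}

\begin{proof}
\emph{Step 1 (double sample)}: Let $\Omega:=[n]\times\{\pm1\}$ and draw $(z_w)_{w\in\Omega}$ i.i.d.\ from $\cP$. Independently, draw $\sigma,\tau,\tau'$ uniformly and independently from $\{\pm1\}^n$. We may take $z^i=z_{(i,\sigma_i)}$, $T=\{i\mid\tau_i=1\}$, and $T'=\{i\mid\tau_i'=1\}$. Put
\[
W(\sigma,\tau):=\{w\in\Omega\mid z_w\in E_{\theta_T}\}.
\]
Given $\sigma,\tau,\tau'$ and $z^1,\dots,z^n$, the expected number of points $z_{(i,-\sigma_i)}$ that lie in both error sets is $nZ(T,T')$. By Jensen's inequality,
\[
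\E\bigl[(nZ(T,T'))^k\bigr]\le\E\,|W(\sigma,\tau)\cap W(\sigma,\tau')|^k.
\]

From now on, fix a double sample that admits a consistent weight; this holds a.s. For a tuple $y$ of elements of $\Omega$, let $F_y(\sigma,\tau)$ be the indicator that all entries of $y$ lie in $W(\sigma,\tau)$, and let $p(y):=\E_{\sigma,\tau}F_y$. The empty tuple has $p=1$. Expanding the power gives
\begin{equation}\label{eq:expand}
\E_{\sigma,\tau,\tau'}|W(\sigma,\tau)\cap W(\sigma,\tau')|^k
=\sum_{y\in\Omega^k}\E_\sigma\bigl[(\E_\tau F_y)^2\bigr].
\end{equation}

\emph{Step 2 (shared observations)}: We show that
\begin{equation}\label{eq:sixfifths}
\E_\sigma\bigl[(\E_\tau F_y)^2\bigr]\le p(y)^{6/5}.
\end{equation}
Put $\hat F(I,J):=\E[F_y\sigma^I\tau^J]$. By Parseval's identity, the left side is $\sum_I\hat F(I,\emptyset)^2$. When $\tau_i=-1$, the function $F_y$ does not depend on $\sigma_i$. Therefore, for $i\in I\setminus J$,
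\[
\hat F(I,J)-\hat F(I,J\cup\{i\})=\E\bigl[F_y\sigma^I\tau^J(1-\tau_i)\bigr]=0.
\]
It follows that $\hat F(I,J)=\hat F(I,\emptyset)$ for all $J\subseteq I$. Take $\rho=2/3$, so that $\rho(1+\rho)\ge1$. Then
\[
\sum_I\hat F(I,\emptyset)^2
\le\sum_I\rho^{|I|}(1+\rho)^{|I|}\hat F(I,\emptyset)^2
=\sum_I\sum_{J\subseteq I}\rho^{|I|+|J|}\hat F(I,J)^2.
\]
Proposition~\ref{prop:hyper}, applied on $\{\pm1\}^{2n}$, now gives \eqref{eq:sixfifths}.

\emph{Step 3 (one more error)}: Let $\mathcal F$ be an event in $(\sigma,\tau)$ of probability $p>0$. Put $q_w:=\Prb(w\in W\mid\mathcal F)$ and $L_p:=L+\ln(1/p)$. We show that
\begin{equation}\label{eq:onestep}
\sum_{w\in\Omega}q_w^{11/10}\le C_0L_p.
\end{equation}
Fix $R\subseteq\Omega$ with $|R|=m$, and let $S\subseteq R$. By consistency, $W\cap R=S$ implies that no element of $S$ is used to train $\theta_T$. For one index $i$, a prescribed element of $\{i\}\times\{\pm1\}$ is unused with probability $3/4$, and both elements are unused with probability $1/2\le(3/4)^2$. Independence over $i$ gives $\Prb(W\cap R=S)\le(3/4)^{|S|}$.

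Since $W\cap R$ takes at most $G(m)$ values, $\E(4/3)^{|W\cap R|}\le G(m)$. Conditioning on $\mathcal F$, Jensen's inequality, and \eqref{eq:G} yield
\[
\ln(4/3)\sum_{w\in R}q_w\le\ln\frac{G(m)}p\le L_p\bigl(1+\ln(1+m/L_p)\bigr).
\]
Choose for $R$ the indices of the $m$ largest numbers $q_w$. As $\ln(4/3)\ge1/4$, the $m$th largest is at most $\phi(m/L_p)$, where
\[
\phi(t):=\min\left\{1,\ \frac{4(1+\ln(1+t))}t\right\}.
\]
The function $\phi$ is nonincreasing. Summing over $m$ proves \eqref{eq:onestep} with $C_0:=\int_0^\infty\phi(t)^{11/10}\,dt<\infty$.

\emph{Step 4 (recursion)}: Put $L':=L+10k$. For $0\le r\le k$, define
\[
\Psi_r(p):=p^{6/5}\bigl(L'+\ln(1/p)\bigr)^r\quad(0<p\le1),\qquad\Psi_r(0):=0.
\]
For $p,q\in(0,1]$, the inequalities $1+t\le\e^t$ and $r/L'\le1/10$ give
\[
\Psi_r(pq)\le\Psi_r(p)\,q^{6/5}\Bigl(1+\frac{\ln(1/q)}{L'}\Bigr)^r\le\Psi_r(p)\,q^{11/10}.
\]
Apply \eqref{eq:onestep} to $\mathcal F=\{F_y=1\}$, for which $p(y,w)=p(y)q_w$. For $r<k$ we obtain
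\[
\sum_{w\in\Omega}\Psi_r(p(y,w))\le C_0\Psi_{r+1}(p(y)).
\]
This also holds when $p(y)=0$. Applying it $k$ times gives
\[
\sum_{y\in\Omega^k}p(y)^{6/5}\le C_0^k\Psi_k(1)=(C_0L')^k.
\]
Together with \eqref{eq:expand} and \eqref{eq:sixfifths}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:policy}]
Let $\Pi$ be the final partition of Algorithm~\ref{alg}.

\emph{Step 1 (number of blocks)}: Suppose that the splitting step is executed $j$ times. By the chain rule, each execution raises the entropy of the block containing $T$ by more than $1$. The final blocks correspond to the tuples of values of $h_{\theta_T}$ at $j$ states. Hence, by \eqref{eq:G},
\[
j\le H(\Pi(T))\le\ln|\Pi|\le\ln G(j)\le L\bigl(1+\ln(1+j/L)\bigr).
\]
Since $t>1+\ln(1+t)$ for $t\ge3$, we conclude that $j\le3L$ and $\ln|\Pi|\le3L$.

\emph{Step 2 (exceptional states)}: Call $s$ \emph{exceptional} for a partition $\Pi'$ if $H(h_{\theta_T}(s)\mid\Pi'(T))>1$. Let $p_i$ be the $\cP$-probability of the exceptional states just before iteration $i$, and let $p_*$ be that probability for $\Pi$. Refining a partition cannot increase conditional entropy, so $p_*\le p_i$.

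Let $I_i$ be the indicator of a split at iteration $i$. Given $z^1,\dots,z^{i-1}$, the mean of $\e^{-I_i}$ is $1-(1-1/\e)p_i\le\e^{-p_i/2}$. Thus
\[
\E\exp\Bigl(\sum_{i=n+1}^{2n}(p_i/2-I_i)\Bigr)\le1.
\]
By Markov's inequality and Step~1, with probability at least $1-\beta/2$,
\begin{equation}\label{eq:pstar}
np_*\le6L+2\ln(2/\beta).
\end{equation}

\emph{Step 3 (agreement)}: Fix the observations and a state $s$ that is not exceptional for $\Pi$. For a finite distribution $(q_a)$, Jensen's inequality gives $\sum_aq_a^2\ge\exp(\sum_aq_a\ln q_a)$. In one trial of the policy, the two subsets are independent and uniform given their common block. Applying the inequality within each block, and Jensen's inequality across blocks, we find that a trial is accepted with probability at least
\[
\exp\bigl(-H(h_{\theta_T}(s)\mid\Pi(T))\bigr)\ge1/\e.
\]
If a trial is accepted and $(s,x)\in E_{\theta_T}$, then also $(s,x)\in E_{\theta_{T'}}$. This includes the case in which the common value is $\bot$. So the policy fails at $(s,x)$ with probability at most $\e$ times the probability that both weights of a single trial fail.

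Write $\mu(U):=2^{-n}|U|$ for $U\in\Pi$. Integrating over $(s,x)$ gives
\begin{equation}\label{eq:policy}
\GE(\hat\nu)\le p_*+\e\sum_{U\in\Pi}\mu(U)\,\E_{T,T'}\bigl[Z(T,T')\mid T,T'\in U\bigr],
\end{equation}
where $T,T'$ now denote independent uniform subsets of $[n]$.

\emph{Step 4 (change of measure)}: Let $k:=\lceil6L+\ln(2/\beta)\rceil$ and $\|Z\|_k:=(\E_{T,T'}Z^k)^{1/k}$. By Lemma~\ref{lem:moment} and Markov's inequality, with probability at least $1-\beta/2$,
\begin{equation}\label{eq:norm}
n\|Z\|_k\le(2/\beta)^{1/k}C_0(L+10k)\le\e C_0(L+10k).
\end{equation}
The event $\{T,T'\in U\}$ has probability $\mu(U)^2$. By H\"older's inequality, the conditional expectation in \eqref{eq:policy} is at most $\mu(U)^{-2/k}\|Z\|_k$. By concavity and Step~1,
\[
\sum_{U\in\Pi}\mu(U)^{1-2/k}\le|\Pi|^{2/k}\le\e.
\]
These last two estimates hold for each fixed set of observations, so the dependence of $\Pi$ on the data causes no difficulty. Combining \eqref{eq:pstar}--\eqref{eq:norm}, we obtain, with probability at least $1-\beta$,
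\[
\GE(\hat\nu)\le\frac{6L+2\ln(2/\beta)+\e^3C_0(L+10k)}n.
\]
The theorem follows from $n\ge N/3$ and $L\le4d\ln\Lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

Throughout this subsection, $N\ge d\ge10$, $\beta\le1/8$, and $c$ denotes a positive absolute constant that may change between occurrences. Positive scaling does not change $h_\theta$, so we describe weights as nonzero nonnegative vectors without normalizing them.

We reserve two \emph{label coordinates}, with unit vectors $\ell_0$ and $\ell_1$. Every model below contains an \emph{idle state}, with feasible region $\{0\}$ and action $0$, at which all weights succeed. We use the elementary implication
\begin{equation}\label{eq:reverse}
0\le\varphi\le1,\quad\E\varphi\ge1/4\quad\Longrightarrow\quad\Prb(\varphi>1/8)\ge1/7>\beta.
\end{equation}

Call states $s_1,\dots,s_m$ \emph{shattered} if the following two conditions hold.
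\begin{itemize}
\item Each $\cX(s_i)$ contains $\ell_0$ and $\ell_1$, but no point that dominates both.
\item For every $b\in\{0,1\}^m$, some weight is consistent with $((s_i,\ell_{b_i}))_{i=1}^m$.
\end{itemize}

\begin{lemma}\label{lem:shatter}
If a family contains a model with $m\ge1$ shattered states and an idle state, its minimax error for policies is at least $c\min\{1,(m+\ln(1/\beta))/N\}$.
\end{lemma}

\begin{proof}
For any policy, the failure probabilities at $(s_i,\ell_0)$ and $(s_i,\ell_1)$ sum to at least $1$. Fix a learner, and draw $b$ uniformly from $\{0,1\}^m$.

First, put mass $\alpha:=\min\{1/m,1/(2N)\}$ on each $(s_i,\ell_{b_i})$ and the rest on the idle state. This distribution is realizable. The state $s_i$ is unobserved with probability at least $1/2$, and on that event $b_i$ is uniform and independent of the output. So the average $\varphi$ of the failure probabilities at the $m$ pairs has mean at least $1/4$. By \eqref{eq:reverse}, $\GE=m\alpha\varphi>m\alpha/8$ with probability greater than $\beta$.

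Second, put mass $\alpha':=\min\{1/2,\ln(1/(4\beta))/(2N)\}$ on $(s_1,\ell_{b_1})$ and the rest on the idle state. All observations are idle with probability $(1-\alpha')^N\ge\e^{-2\alpha'N}\ge4\beta$. Given this event, the output fails at $(s_1,\ell_{b_1})$ with probability at least $1/2$ for at least one of the two equally likely values of $b_1$. Thus $\GE\ge\alpha'/2$ with probability at least $2\beta$.

In each case the conclusion holds for some fixed $b$. Take the larger of the two bounds and use $\ln(1/(4\beta))\ge\frac13\ln(1/\beta)$.
\end{proof}

\begin{lemma}\label{lem:parabola}
Let $Q\ge2$ be a power of two. There are $(d-3)\log_2Q$ shattered states whose feasible regions consist of $Q+2$ nonnegative integer points of $\ell_1$-norm at most $Q^2+2$.
\end{lemma}

\begin{proof}
Let $e_0,\dots,e_{d-3}$ be the unit vectors of the coordinates other than the labels. Write $\bit_j(a)$ for the $j$th binary digit of $a$. For $i\in[d-3]$ and $j\in[\log_2Q]$, the feasible region of the state $(i,j)$ consists of $\ell_0$, $\ell_1$, and the points
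\[
(Q^2-a^2)e_0+2ae_i+\ell_{\bit_j(a)}\qquad(a=0,\dots,Q-1).
\]
The norm bound follows from $2a-a^2\le1$. No feasible point dominates both $\ell_0$ and $\ell_1$.

Let $t_i\in\{0,\dots,Q-1\}$ and $\theta:=e_0+\sum_it_ie_i$. The point with index $a$ has value $Q^2+t_i^2-(a-t_i)^2>0$, while $\ell_0$ and $\ell_1$ have value $0$. The unique optimal solution has $a=t_i$ and dominates $\ell_{\bit_j(t_i)}$. All the digits $\bit_j(t_i)$ can be prescribed independently.
\end{proof}

\begin{lemma}\label{lem:binary}
There are at least $cd\ln d$ shattered states with feasible regions in $\{0,1\}^d$.
\end{lemma}

\begin{proof}
Let $q\ge2$ be the largest power of two with $2q^2+2\le d$. Let $\mathbb F_q$ be the field with $q$ elements, and put $I:=\mathbb F_q^2$ and $r:=q(q-1)/2$. Identify $\mathbb F_q$, as a set, with the binary strings of length $\log_2q$. Choose distinct polynomials $f_1,\dots,f_r$ over $\mathbb F_q$ of degree at most $2$ with zero constant term. Define $\gamma_b\colon I\to\mathbb F_q$ by $\gamma_b(\xi,\eta):=\eta-f_b(\xi)$.

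\emph{Step 1 (distinct representatives)}: We claim that for all $g_1,\dots,g_r\in\mathbb F_q$ there are distinct $i_1,\dots,i_r\in I$ with $\gamma_b(i_b)=g_b$.

Each set $\gamma_b^{-1}(g_b)$ has $q$ elements. Two of these sets share at most two elements, because they are graphs of distinct polynomials of degree at most $2$. Take any $j\le r$ of the sets. The multiplicities of the points in their union have sum $jq$ and sum of squares at most $jq+2j(j-1)$. By the Cauchy--Schwarz inequality, the union has size at least
\[
\frac{(jq)^2}{jq+2j(j-1)}=\frac{jq^2}{q+2(j-1)}\ge j.
\]
The claim follows from Hall's marriage theorem.

\emph{Step 2 (the states)}: Use two groups of coordinates indexed by $I$ and the two label coordinates, and set any remaining coordinates to zero. For $b\in[r]$ and $j\in[\log_2q]$, the feasible region of the state $(b,j)$ consists of $\ell_0$, $\ell_1$, and the points
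\[
(\mathbf 1_A,\mathbf 1_{A\setminus\{i\}})+\ell_{\bit_j(\gamma_b(i))}\qquad(A\subseteq I,\ |A|=b,\ i\in A).
\]
Again no feasible point dominates both $\ell_0$ and $\ell_1$.

Given $g_1,\dots,g_r$, take $i_1,\dots,i_r$ from Step~1. Choose $t\in\R^I$ with distinct positive entries such that its $b$th largest entry is at $i_b$, for each $b\in[r]$. Let $\theta$ equal $t$ on both groups and zero elsewhere. At the state $(b,j)$, the contribution of the first group is maximized only by $A=\{i_1,\dots,i_b\}$. That of the second group is maximized only when $A\setminus\{i\}=\{i_1,\dots,i_{b-1}\}$. Both maxima are attained together, with $i=i_b$. So the optimal solution is unique and dominates $\ell_{\bit_j(g_b)}$.

The $r\log_2q$ states are therefore shattered. Since $d<8q^2+2$, their number is at least $cd\ln d$.
\end{proof}

The next construction gives the additional logarithm for single weights. It consists of chains of observations. No weight succeeds on a whole chain, but success becomes possible once any one observation is removed from each chain.

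\begin{lemma}\label{lem:chain}
Let $M\ge1$ be an integer and $n:=\lfloor(d-2)/4\rfloor$. Let $R$ be an integer with
\[
16\le R\le\min\bigl\{\sqrt{N/d},\ (M+1)^n-2\bigr\}.
\]
There is a model with $\cX(s)\subseteq\{0,\dots,M\}^d$ and $|\cX(s)|\le4$ such that every learner that outputs a single weight $\hat\theta$ satisfies, for some realizable $\cP$,
\[
\Prb\Bigl(\GE(\hat\theta)>\frac{d\ln R}{256N}\Bigr)\ge\frac17.
\]
\end{lemma}

\begin{proof}
\emph{Step 1 (the model)}: Besides the labels, take $4n$ distinct unit vectors $e_{i,p}$ and $f_{j,p}$, where $i\in[n]$, $0\le j<n$, and $p\in\{0,1\}$. Read $p$ and the index of $\ell$ modulo $2$. For $0\le r\le R+1$, let $r=\sum_{j=0}^{n-1}r_j(M+1)^j$ be the expansion in base $M+1$, and put $b_r:=\sum_jr_jf_{j,r}$. The vectors $b_r$ and $b_{r+1}$ have disjoint supports.

For $i\in[n]$ and $0\le r\le R$, the state $(i,r)$ has action $\ell_{r+1}$. Its feasible region consists of this action and the points
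\begin{align*}
v^-&:=b_r+b_{r+1}+\ell_{r+1}&&(\text{omitted if }r=0),\\
v^0&:=e_{i,r}+b_{r+1}+\ell_r,\\
v^+&:=e_{i,r}+e_{i,r+1}+\ell_{r+1}&&(\text{omitted if }r=R).
\end{align*}
All entries lie in $\{0,\dots,M\}$. With $w_{i,r}:=e_{i,r}-b_r+\ell_r-\ell_{r+1}$, we have
\begin{equation}\label{eq:chain}
v^0-v^-=w_{i,r},\qquad v^+-v^0=w_{i,r+1}.
\end{equation}
The points $v^\pm$ dominate the action and differ from it, whereas $v^0$ does not dominate it. At least one of $v^\pm$ is present, so the action is never the unique optimal solution under a nonnegative weight. Thus a weight succeeds at $(i,r)$ exactly when $v^-$ or $v^+$ is the unique optimal solution.

\emph{Step 2 (every weight fails in every chain)}: Fix $i$, and suppose that $\theta$ succeeds at $(i,r)$ for all $r$. At $r=0$ the optimal solution must be $v^+$, so $\ip\theta{w_{i,1}}>0$. If $\ip\theta{w_{i,r}}>0$, then \eqref{eq:chain} excludes $v^-$ at $(i,r)$. For $r<R$ the optimal solution is then $v^+$, and $\ip\theta{w_{i,r+1}}>0$. By induction, $v^-$ is excluded at $(i,R)$, where $v^+$ is absent. This is a contradiction. Let $r_i(\theta)$ be the least $r$ such that $\theta$ fails at $(i,r)$.

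\emph{Step 3 (any one state of each chain may be left out)}: Let $t\in\{0,\dots,R\}^n$. Give weight $t_i+1/2$ to $e_{i,p}$, weight $(M+1)^j$ to $f_{j,p}$, and weight $0$ to the labels. Then $\ip\theta{w_{i,r}}=t_i+1/2-r$.

If $r<t_i$, both differences in \eqref{eq:chain} have positive value, and $v^+$ is present and has positive value. If $r>t_i$, both differences have negative value, and $v^-$ is present and has positive value. The action has value $0$. Hence this weight succeeds at every $(i,r)$ with $r\ne t_i$.

\emph{Step 4 (unobserved states)}: Put $\alpha:=\ln R/(4N)$, so that $nR\alpha\le dR^2/(4N)\le1/4$. Let $\cP_t$ give mass $\alpha$ to each state $(i,r)$ with $r\ne t_i$, paired with its action, and the remaining mass to the idle state. By Step~3, $\cP_t$ is realizable.

Draw $t$ uniformly. Let $U_i$ be the set of $r\in\{0,\dots,R\}$ for which $(i,r)$ is unobserved. The likelihood of the observations is the same for all $t\in\prod_iU_i$ and is zero for all other $t$. Hence, given the observations and the output $\hat\theta$, the index $t_i$ is uniform on $U_i$.

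Given $t$, the variable $Y:=|U_i|-1$ is a sum of $R$ indicators, and
\[
\E Y=R(1-\alpha)^N\ge R\,\e^{-2\alpha N}=\sqrt R\ge4.
\]
These indicators have nonpositive covariances, since $(1-2\alpha)^N\le(1-\alpha)^{2N}$. Thus $\operatorname{Var}Y\le\E Y$, and Chebyshev's inequality gives $\Prb(Y=0)\le1/4$. Consequently,
\[
\Prb\bigl(r_i(\hat\theta)\ne t_i\bigr)\ge\tfrac12\Prb(|U_i|\ge2)\ge\tfrac38.
\]
Let $\varphi$ be the fraction of $i\in[n]$ with $r_i(\hat\theta)\ne t_i$. By Step~2, $\GE(\hat\theta)\ge n\alpha\varphi$. Now apply \eqref{eq:reverse}, use $n\ge(d-5)/4\ge d/8$, and fix a value of $t$ for which the probability is at least its average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Step 1 (upper bounds)}: The error never exceeds $1$, and under realizability a consistent weight exists a.s. Theorems~\ref{thm:upper} and~\ref{thm:policy} give the first row. For the second row we may take $\Lambda\le7dM$, by Example~\ref{ex:ip}. Since $N\ge d\ge10$, the two theorems give the bounds with $\Gamma=d\ln(MN)$ and $\Gamma=d\ln(dM)$, respectively.

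It remains to obtain $\Gamma=d^2\ln(M+1)$ for single weights. In the second row, the entire map $h_\theta$ is determined by the signs of $\ip\theta a$ for the nonzero $a\in\{-M,\dots,M\}^d$. These signs are determined by the values of $h_\theta$ on the two-point regions $\{0,a\}$. Lemma~\ref{lem:growth}, applied to those regions with $\Lambda=2$, shows that there are at most $J:=(4\e(2M+1)^d)^d$ maps $h_\theta$. A fixed map with error greater than $\varepsilon$ is consistent with probability at most $\e^{-N\varepsilon}$. By the union bound, with probability at least $1-\beta$, every consistent weight has error at most $\ln(J/\beta)/N$, as required.

\emph{Step 2 (lower bounds for policies)}: By Lemma~\ref{lem:shatter}, it suffices to find a model in each family with at least $c\Gamma$ shattered states.

For the first row, apply Lemma~\ref{lem:parabola} with the largest power of two $Q$ such that $Q+2\le K$. This gives at least $cd\ln K$ shattered states with $|\cX(s)|\le K$. If $D\le5$, then $\ln K\ge c\ln\Lambda$, and we are done. If $D\ge6$, also apply the lemma with the largest power of two $Q$ such that $Q^2+2\le D$. This gives at least $cd\ln(6D+1)$ shattered states with $\cX(s)\subseteq B_D$. One of the two models has at least $cd\ln\Lambda$ shattered states.

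For the second row, Lemma~\ref{lem:binary} gives at least $cd\ln d$ shattered states, which suffices if $M\le5$. If $M\ge6$, Lemma~\ref{lem:parabola}, with the largest power of two $Q$ such that $Q^2+2\le M$, gives at least $cd\ln M$. The larger of the two numbers is at least $cd\ln(dM)$.

\emph{Step 3 (lower bounds for single weights)}: The bounds of Step~2 also apply to single weights. Put
\[
\zeta:=\min\{\ln(N/d),\,d\ln(M+1)\},\qquad
R:=\min\bigl\{\lfloor\sqrt{N/d}\rfloor,\,(M+1)^n-2\bigr\},
\]
with $n\ge d/8$ as in Lemma~\ref{lem:chain}. For the first row, in which $M$ is not prescribed, choose $M$ so large that $\zeta=\ln(N/d)$. The model of Lemma~\ref{lem:chain} belongs to the first family because $K\ge4$.

If $R\ge16$, then $\ln R\ge c\zeta$, and Lemma~\ref{lem:chain} shows that the minimax error is at least $cd\zeta/N$. If $R<16$, then $N/d<256$ or $(M+1)^n<18$. In that case $\zeta\le8\ln18$, and the same lower bound follows from Step~2 and $N\ge d$.

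The larger of two lower bounds is at least their average. In the first row, $d\ln\Lambda+d\zeta=d\ln(\Lambda N/d)$. In the second row,
\[
d\ln(dM)+d\zeta\ge d\min\{\ln(MN),\,d\ln(M+1)\}.
\]
This proves both lower bounds for single weights. For $D=0$, all models used for the first row satisfy $|\cX(s)|\le K$, which is the last assertion.
\end{proof}

\end{document}
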